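\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\LagF}{\mathrm{LagF}}
\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\pas}{\mathrm{pas}}
\newcommand{\uc}{\underline{c}}

\begin{document}

\title{Limits of Lagrangian index policies for treatment adherence: a cube-root law for the worst-case discounted intervention benefit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case order of performance of the forced-capacity Lagrangian index policy in the discounted treatment-adherence restless bandit of Ni\~no-Mora and Pellitero Garc\'{\i}a, whose experiments find it tied with Whittle's index policy. Performance is measured by the intervention benefit, the reward gained over never intervening, and $H=1/(1-\beta)$ is the effective horizon. With the price computed once from known initial beliefs, the policy's worst-case share of the optimal benefit, over all cohorts and capacities, is $\Theta(H^{-1/3})$. Whittle's policy always secures a constant share. The loss already occurs for two equally rewarded patient types with uniform initial beliefs, even if the price is recomputed in every period. It requires transient beliefs: for cohorts that start in the invariant belief core, the share is at least a constant. We also find the exact order when the price is computed for $\kappa$ times the true capacity. It is $H^{-1/3}+1-\kappa$ for $0<\kappa\leqslant1$, and $1/(H^{1/3}+\min\{\kappa-1,1\}H)$ for $\kappa\geqslant1$. Thus pricing a fixed fraction less than the true capacity restores a constant guarantee, and the dual-optimal price lies at a transition. The implied constants are absolute and are not optimized.
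\end{abstract}

\section{Introduction}
\label{s:intro}

An outreach program for treatment \emph{adherence} can contact only $M$ of its $N$ patients in each period, so it needs a rule for ranking them. \citet{nmpg26} formulate this task as a belief-state \emph{restless multi-armed bandit problem} (RMABP) in which a contact resets the patient to adherence, and they obtain two rankings in closed form. \emph{Whittle's index policy} \citep{whit88} ranks patients by the intervention price at which a contact breaks even. The \emph{forced-capacity Lagrangian index policy} fixes one price, the minimizer of the Lagrangian dual, and ranks patients by the advantage of a contact at that price. In all 1,560 instances of their study, the reported ratio of the two policies' rewards lies between $0.999$ and $1.001$. This paper determines how much of that agreement holds throughout the model.

We measure a policy by its \emph{intervention benefit}, the discounted reward it adds to that of never intervening. Let $H=1/(1-\beta)$, where $\beta$ is the discount factor. We prove that Whittle's policy always obtains a constant share of the optimal benefit, whereas the worst-case share of the Lagrangian policy has exact order $H^{-1/3}$. More generally, suppose that the price is computed for a planning capacity $\kappa M$, while the policy still makes $M$ contacts per period. Up to absolute constants, the worst-case share is then
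\begin{equation}
\label{eq:psi}
\psi(H,\kappa)\triangleq
\begin{cases}
H^{-1/3}+1-\kappa, & 0<\kappa\leqslant1,\\[3pt]
\bigl(H^{1/3}+\min\{\kappa-1,1\}\,H\bigr)^{-1}, & \kappa\geqslant1.
\end{cases}
\end{equation}
Here the worst case is over all $N$, $M$, patient parameters and initial beliefs, and the price is computed once from those beliefs.

The exponent comes from a short calculation. The relaxation limits only the discounted total number of contacts, to $MH$. Consider a wave of $M\tau$ nonadherent patients who each need one contact and would recover unaided in about $\tau$ periods. The wave uses a fraction $\tau/H$ of the relaxed budget, so the price can stay near zero although the real capacity is congested. Near price zero the Lagrangian index is myopic, and patients who relapse at once can hold all but a fraction of order $\tau/H$ of the slots. The policy collects a benefit of order $MH+M\tau^3/H$ when order $M\tau^2$ is available. The ratio is smallest at $\tau\approx H^{2/3}$.

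Most of the work goes into showing that no population is worse, whatever its number of types and time scales. The main tool is a counting inequality derived from the optimality condition for the price. It shows that the policy cannot spend a long congested interval entirely on rapid repeat contacts.

\paragraph{Contributions}
The paper gives: (i) a two-type population on which the Lagrangian policy falls behind both Whittle's policy and round-robin by a factor of order $H^{1/3}$ in benefit; (ii) a matching guarantee for all populations, and the full law \eqref{eq:psi}; (iii) constant-factor benefit guarantees for Whittle's policy from any initial beliefs, and for the Lagrangian policy with $\kappa\leqslant1$ from beliefs in the invariant core; and (iv) a proof that in total reward the Lagrangian policy with $\kappa\leqslant1$ loses only a constant factor, with examples at $\kappa=1$ that push its ratio to Whittle's reward down to $1-1/e$ in the limit.

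\subsection{Related work: Lagrangian indices and worst-case guarantees}
\label{s:related}

Policies that act greedily on Lagrangian value functions go back to \citet{hawkins03} and \citet{adelman08}. With a finite horizon and one multiplier per period, suitable versions are asymptotically optimal \citep{brownsmith20,gast24}. \citet{avrachenkov24} study the single-price index under the average criterion and find it comparable with Whittle's index on a restart model. For general arms both kinds of index can fail. \citet{ghosh23} give indexable instances on which Whittle's policy loses a factor of order $H$, and \citet{hong23} give an average-reward example on which Lagrangian priorities earn almost nothing in simulation. Those examples lie outside the present model. We know of no earlier worst-case guarantee for the discounted Lagrangian index policy in this model.

The closest guarantees are those of \citet{guha10}, who obtain a $2$-approximation for monotone bandits under the average criterion. The idea of securing a guarantee by moving the multiplier away from the dual optimum appears there, in the form of a balanced multiplier. The law \eqref{eq:psi} quantifies how far the price must move in the discounted adherence model. After a patient's first contact, the gain from the next one is a concave increasing function of the delay, as in recharging bandits \citep{kleinberg18}. Long-run guarantees for these and related models are given there and in \citet{basu19} and \citet{papadig22}. They do not cover discounted transients, during which the gain can decrease with time.

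\citet{mate20} evaluate adherence policies against a no-intervention baseline, as we do. They and \citet{guha10} also construct populations that trap the myopic rule. Our example is a trap of this kind, sized so that the dual price does not react to it. The closed-form indices and the invariant core are due to \citet{nmpg26}.

Section~\ref{s:model} describes the model and the policies. Section~\ref{s:single} collects single-patient facts. Section~\ref{s:example} constructs the hard populations. Section~\ref{s:guarantees} proves the guarantees and states the main theorems, and Section~\ref{s:concl} concludes. The longer proofs are in the appendices.

\section{Model description and performance measure}
\label{s:model}

There are $N$ patients and a capacity $1\leqslant M<N$. Patient $n$ has lapse probability $p_n>0$, spontaneous-recovery probability $q_n>0$, persistence $\rho_n\triangleq1-p_n-q_n>0$ and reward weight $r_n>0$. Its state $X_n(t)\in[0,1]$ is the belief of nonadherence, with $X_n(0)=x_n^0$. The actions $A_n(t)\in\{0,1\}$ satisfy $\sum_nA_n(t)\leqslant M$ for $t=0,1,\ldots$. We drop $n$ when discussing one patient. In terms of the \emph{post-action belief} $\xi(t)\triangleq(1-A(t))X(t)$, the reward in period $t$ is $r(1-\xi(t))$, and
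\[
X(t+1)=h(\xi(t)),\qquad h(x)\triangleq p+\rho x.
\]
The dynamics are deterministic, so it suffices to optimize over deterministic schedules.

The iterates of $h$ are
\[
h_j(x)=u_j+\rho^jx,\qquad u_j\triangleq z_\infty(1-\rho^j),\qquad z_\infty\triangleq\frac{p}{p+q}.
\]
Passive beliefs move monotonically toward $z_\infty$. The \emph{invariant core} $[0,z_\infty]$ is never left, and any activation leads into it. We call a belief above $z_\infty$ \emph{transient}. A patient with a transient belief has never been activated, and its belief has been decreasing since time $0$.

Let $P(t)\triangleq h_t(x^0)$ be the passive trajectory, so that $\xi(t)\leqslant X(t)\leqslant P(t)$. Let $V^\pi$ be the total reward of policy $\pi$, discounted by $\beta\in(0,1)$, and let $V^{\pas}$ be that of the passive policy. The \emph{intervention benefit} is $U^\pi\triangleq V^\pi-V^{\pas}$. The optimal values are $V^*$ and $U^*>0$. Define the \emph{gain} of an activation at belief $x$ by
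\begin{equation}
\label{eq:b}
b(x)\triangleq\frac{rx}{1-\beta\rho}=r\sum_{j\geqslant0}\beta^j\bigl(h_j(x)-u_j\bigr).
\end{equation}
By induction, $P(t)-\xi(t)=\sum_{s\leqslant t}A(s)\rho^{t-s}X(s)$. Hence
\begin{equation}
\label{eq:U}
U^\pi=\sum_{t\geqslant0}\beta^t\sum_nr_n\bigl(P_n(t)-\xi_n(t)\bigr)
=\sum_{t\geqslant0}\beta^t\sum_nA_n(t)\,b_n(X_n(t)).
\end{equation}

Let $L(x;\lambda)$ be the optimal single-patient value when each activation costs $\lambda\geqslant0$. The \emph{Lagrangian index} at price $\lambda$ is
\[
d(x)\triangleq\bigl[r-\lambda+\beta L(p;\lambda)\bigr]-\bigl[r(1-x)+\beta L(h(x);\lambda)\bigr].
\]
For $\kappa>0$, a \emph{$\kappa$-price} is any minimizer over $\lambda\geqslant0$ of
\begin{equation}
\label{eq:dual}
\sum_nL_n(x_n^0;\lambda)+\kappa MH\lambda .
\end{equation}
Policy $\LagF_\kappa$ fixes a $\kappa$-price and, in every period, activates $M$ patients with the largest values $d_n(X_n(t))$. For $\kappa=1$ this is the forced-capacity policy of \citet{nmpg26}. Our object of study is
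\[
\mathcal R(\beta,\kappa)\triangleq\inf\frac{U^{\LagF_\kappa}}{U^*},
\]
where the infimum is over $N$, $M$, patient parameters, initial beliefs, $\kappa$-prices and tie-breaking rules.

We write $f\lesssim g$ if $f\leqslant Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Time intervals consist of integers. Throughout, $\eta\triangleq(1-\kappa)^+$. Table~\ref{tab:notation} lists the symbols used most often.

\begin{table}[t]
\centering
\caption{Frequently used symbols.}
\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$X,\ \xi,\ P$ & Belief, post-action belief, and belief under permanent passivity.\\
$u_j,\ z_\infty$ & Belief $j$ periods after an activation, and its limit.\\
$b,\ m,\ d$ & Gain of an activation, Whittle index, and Lagrangian index.\\
$V,\ U$ & Total reward and intervention benefit.\\
$G_n,\ T_n(\delta)$ & Work in the relaxation, and time for $d_n$ to exceed $\delta$ after an activation.\\
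$c_t,\ \uc_t$ & Index cutoff in period $t$, and running minimum of its positive part.\\
\bottomrule
\end{tabular}
\end{table}

\section{Single-patient indices and the dual budget}
\label{s:single}

\citet[Theorem~2 and Proposition~4]{nmpg26} prove that the single-patient problem is indexable. In particular, at price $\lambda$ it is optimal from every initial belief to activate exactly when $m(x)>\lambda$, where $m$ is the Whittle index. After collecting terms, their formula is
\begin{equation}
\label{eq:m}
m(x)=r\sum_{j\geqslant0}\beta^j(x-u_j)^+\quad(x\leqslant z_\infty),
\qquad m(x)=b(x)\quad(x\geqslant z_\infty).
\end{equation}
This function is continuous and strictly increasing. It satisfies $rx\leqslant m(x)\leqslant b(x)$, by \eqref{eq:b} and because $x\leqslant h_j(x)$ on the core. Whittle's policy, denoted $\Wh$, activates $M$ patients with the largest values $m_n(X_n(t))$.

Call a patient \emph{recurrent} at price $\lambda$ if $\lambda<b(z_\infty)$, and in that case put $z\triangleq m^{-1}(\lambda)\in[0,z_\infty)$. The next lemma restates the Lagrangian index of \citet[Propositions~2 and~7]{nmpg26} in the form we need.

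\begin{lemma}[Lagrangian index]
\label{lma:d}
For a recurrent patient,
\[
d(x)=r(x-z)\quad(x\geqslant z),\qquad
d(x)=-r\sum_{j\geqslant0}\beta^j\bigl(z-h_j(x)\bigr)^+\quad(x\leqslant z).
\]
For a nonrecurrent patient, put $S(x)\triangleq(b(x)-\lambda)^+$. Then $L(x;\lambda)$ is the passive value plus $S(x)$, and
\[
d(x)=b(x)-\lambda-\beta S(h(x)),\qquad d(x)^+=S(x)-\beta S(h(x)).
\]
\end{lemma}

\begin{lemma}[Index inequalities]
\label{lma:ineq}
At every price $\lambda\geqslant0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $d(0)=-\lambda$, and $d(y)-d(x)\geqslant r(y-x)$ for $y\geqslant x$;
\item $d(x)>0$ if and only if $m(x)>\lambda$;
\item $\max\{rx,\min\{m(x),\lambda\}\}\leqslant\lambda+d(x)\leqslant b(x)$;
\item $d(x)\leqslant rx$ for all $x$, and $d(x)\leqslant d(z_\infty)^++r(x-z_\infty)$ for $x\geqslant z_\infty$;
\item $d^+$ is $r$-Lipschitz on the core, and on all of $[0,1]$ for a recurrent patient.
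\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:single}.

Let $G_n$ be the discounted number of activations made from $x_n^0$ by the single-patient rule that activates exactly when $m_n(x)>\lambda$. For $\delta\geqslant0$, define the \emph{return time}
\[
T(\delta)\triangleq\min\{j\geqslant1\colon d(u_j)>\delta\},\qquad\min\emptyset=\infty .
\]
Part~(a) below is the only property of a $\kappa$-price that our guarantees use.

\begin{lemma}[Dual budget]
\label{lma:budget}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\lambda$ is a $\kappa$-price, then $\sum_nG_n\leqslant\kappa MH$.
\item $H/T_n(\delta)\leqslant G_n+1$ for all $\delta\geqslant0$.
\item If $d_n(X_n(t))>0$ under some schedule at some $t\leqslant H/2$, then $G_n\geqslant1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\mu>\lambda$, let $G_n(\mu)$ be the corresponding work at price $\mu$. Using that rule at price $\lambda$ gives $L_n(x_n^0;\lambda)\geqslant L_n(x_n^0;\mu)+(\mu-\lambda)G_n(\mu)$. Since $\lambda$ minimizes \eqref{eq:dual}, we get $\sum_nG_n(\mu)\leqslant\kappa MH$. The rules use strict inequalities, so on any finite horizon they act identically once $\mu$ is close enough to $\lambda$. Hence $G_n(\mu)\to G_n$ as $\mu\downarrow\lambda$.

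(b) Suppose $T=T_n(\delta)$ is finite. Since $h_T(x)\geqslant u_T$ for all $x$, Lemma~\ref{lma:ineq}(b) shows that the rule activates by time $T$, and then with gaps of at most $T$. So $G_n\geqslant(1-\beta^T)^{-1}-1\geqslant H/T-1$.

(c) Here $d_n(P_n(t))>0$, so the rule activates by time $t$. Thus $G_n\geqslant\beta^t\geqslant1-t/H\geqslant1/2$.
\end{proof}

\section{Two-type populations with a low dual price}
\label{s:example}

Fix a real number $\tau\geqslant4$. Take $N_A$ patients of type $A$ and $N_B$ of type $B$, all with $r=1$, where
\begin{equation}
\label{eq:types}
(p^A,q^A)=\Bigl(\frac1{4\tau^3},\frac1\tau\Bigr),\qquad
(p^B,q^B)=\Bigl(1-\frac1{2\tau},\frac1{4\tau}\Bigr).
\end{equation}
Type $A$ recovers slowly and rarely lapses, and type $B$ lapses almost at once. We assume
\begin{equation}
\label{eq:slack}
N_B\leqslant M<N_A+N_B,\qquad N_A+N_BH<\kappa MH .
\end{equation}
Since $1-\beta\rho^A\geqslant1/\tau$, $z^A_\infty\leqslant1/(4\tau^2)$ and $\rho^B\leqslant1/16$, we have
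\begin{equation}
\label{eq:gains}
b^A(x)\leqslant\tau x,\qquad b^A(z_\infty^A)\leqslant\frac1{4\tau},\qquad b^B(x)\leqslant\frac{16}{15}.
\end{equation}

\subsection{The price and the resulting ranking}

\begin{lemma}
\label{lma:rank}
Under \eqref{eq:types}--\eqref{eq:slack}, every $\kappa$-price is at most $1/(4\tau)$. This holds for all initial beliefs, and also when \eqref{eq:dual} is averaged over random initial beliefs. At any price in $[0,1/(4\tau)]$, if each patient's belief lies in the range of its map $h$, then every type-$B$ index is positive and exceeds every type-$A$ index. In particular, this ranking holds in every period $t\geqslant1$.
\end{lemma}

\begin{proof}
For $\lambda\geqslant1/(4\tau)$, type $A$ is nonrecurrent, so its value is $1$-Lipschitz in $\lambda$ by Lemma~\ref{lma:d}. Every single-patient value is $H$-Lipschitz in $\lambda$. By \eqref{eq:slack}, the function \eqref{eq:dual} is therefore strictly increasing on $[1/(4\tau),\infty)$, and so is any average of such functions.

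Lemma~\ref{lma:ineq}(c,d) gives $x-\lambda\leqslant d(x)\leqslant x$. A type-$B$ index is thus at least $p^B-\lambda\geqslant1-3/(4\tau)$, and a type-$A$ index is at most $h^A(1)=1-1/\tau$.
\end{proof}

\subsection{Loss of intervention benefit}

Let $\mathrm{rr}$ denote round-robin, which cycles through the patients in a fixed order, $M$ at a time.

\begin{proposition}
\label{pro:example}
Assume \eqref{eq:types}--\eqref{eq:slack}, $\tau\leqslant H$, and $N_A=Ma$ for an integer $1\leqslant a\leqslant\tau$. Let the initial beliefs be all equal to $1$, or independent and uniform on $[0,1]$; in the second case benefits are expectations. Then
\begin{equation}
\label{eq:exratio}
\frac{U^{\LagF_\kappa}}{U^{\mathrm{rr}}}\lesssim\frac{H}{a\tau}+\Bigl(1-\frac{N_B}{M}\Bigr)\frac{\tau}{a}.
\end{equation}
The bound also holds if the price is computed from the averaged dual, or is recomputed in every period from the current beliefs.
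\end{proposition}

\begin{proof}
In each variant, Lemma~\ref{lma:rank} leaves only $M-N_B$ activations for type $A$ in each period $t\geqslant1$. By \eqref{eq:gains}, such an activation gains at most $b^A(h^A_t(1))\leqslant\tau(\rho^A)^t+1/(4\tau)$, and any activation at time $0$ gains at most $\tau$. Since $\sum_t(\rho^A)^t\leqslant\tau$, identity \eqref{eq:U} gives
\[
U^{\LagF_\kappa}\leqslant M\tau+\tfrac{16}{15}MH+(M-N_B)\Bigl(\tau^2+\frac{H}{4\tau}\Bigr)\leqslant3MH+(M-N_B)\tau^2 .
\]
Round-robin reaches every patient by period $a\leqslant\tau$. Also $1-\beta\rho^A\leqslant1/H+p^A+q^A\leqslant3/\tau$. The first activation of a type-$A$ patient, at a time $t\leqslant\tau$, therefore has discounted gain at least
\[
\frac{(\beta\rho^A)^tx^0}{1-\beta\rho^A}\geqslant\Bigl(1-\frac3\tau\Bigr)^{\tau}\frac{\tau x^0}{3}\geqslant4^{-4}\,\frac{\tau x^0}{3}.
\]
Hence $U^{\mathrm{rr}}\gtrsim Ma\tau$, and \eqref{eq:exratio} follows.
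\end{proof}

\begin{corollary}
\label{cor:upper}
$\mathcal R(\beta,\kappa)\lesssim\psi(H,\kappa)$. Moreover, for every $H\geqslant27$ and every $M\geqslant H^{1/3}$, there is a population as in Proposition~\ref{pro:example} with $U^{\LagF_1}\lesssim H^{-1/3}U^{\mathrm{rr}}$.
\end{corollary}

\begin{proof}
Since $\mathcal R\leqslant1$, we may assume $H\geqslant27$. Put $a=\tau=\lceil H^{2/3}\rceil$, so that $2\tau/H\leqslant20/27$, and put $\sigma=\eta+2\tau/H$. If $\sigma\geqslant1$, then $\psi\geqslant\eta\geqslant7/27$ and there is nothing to prove. Otherwise take $M\geqslant H^{1/3}$ and $N_B=\lfloor(1-\sigma)M\rfloor$. Condition \eqref{eq:slack} holds because $N_A+N_BH\leqslant(1-\eta)MH-M\tau$. The right side of \eqref{eq:exratio} is at most
\[
H^{-1/3}+\sigma+1/M\lesssim H^{-1/3}+\eta .
\]
This proves the second claim, and the first when $\kappa\leqslant1$.

For $\kappa>1$, put $s=\min\{\kappa-1,1\}H$. If $s\leqslant H^{1/3}$, the same population suffices. Otherwise take $\tau=H$, $a=\lfloor s/2\rfloor$ and $N_B=M$. Then \eqref{eq:slack} holds, and the right side of \eqref{eq:exratio} is $1/a\leqslant4/s\leqslant8\psi$.
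\end{proof}

\subsection{Loss of total reward}

The same two types separate the policies in total reward, the measure reported by \citet{nmpg26}. Part~(a) below uses a discount factor, cohort size and capacity from their design, with more extreme transition probabilities and deterministic initial beliefs.

\begin{proposition}
\label{pro:total}
Take the types \eqref{eq:types}, with $N_B=M-1$ and initial belief $h(1)$ for every patient. Let $\varrho\triangleq\limsup_{\tau\to\infty}V^{\LagF_1}/V^{\Wh}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\beta=0.99$, $N=100$ and $M=10$, then $\varrho<0.73$.
\item If $H$ is an integer, $N_A=H-1$ and $M=\lceil\sqrt H\,\rceil$, then $\varrho\leqslant1-1/e+o(1)$ as $H\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $2\leqslant N_A<H$, so \eqref{eq:slack} holds with $\kappa=1$. Fix $t$ and let $\tau\to\infty$. Uniformly over schedules, a type-$A$ patient's reward tends to $1$ if it has been activated by time $t$, and to $0$ otherwise. A type-$B$ patient's reward tends to $A_n(t)$. Lemma~\ref{lma:rank} applies from period $0$, so $\LagF_1$ activates one type-$A$ patient per period. By dominated convergence,
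\[
\limsup_{\tau\to\infty}V^{\LagF_1}\leqslant(M-1)H+H^2(1-\beta^{N_A}).
\]
The Whittle index tends to $H$ for a type-$A$ patient not yet activated, to $1$ for type $B$, and to $0$ for the other type-$A$ patients. Whittle's policy therefore serves these three groups in that order.

In (a), the displayed bound is below $6894$, while $V^{\Wh}\to10^5(1-\beta^9)+10^3\beta^9>9561$. In (b), the displayed bound is $(1-1/e+o(1))H^2$, while $\liminf_\tau V^{\Wh}\geqslant N_AH\beta^{N_A/M}=(1-o(1))H^2$.
\end{proof}

\section{Performance guarantees for arbitrary populations}
\label{s:guarantees}

We first reduce a policy's shortfall to a \emph{waiting loss}, a sum of positive Lagrangian indices left unserved. We then use the dual budget to bound this loss.

\subsection{Reduction to the waiting loss}

A \emph{priority rule} activates in each period $M$ patients with the largest values $v_n(X_n(t))$. Call it \emph{$\lambda$-compatible} if, for every patient,
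\[
\max\{rx,\min\{m(x),\lambda\}\}\leqslant v(x)\leqslant b(x).
\]
By Lemma~\ref{lma:ineq}(c), the Lagrangian policy at price $\lambda$ is $\lambda$-compatible, with $v=\lambda+d$. Whittle's policy is $\lambda$-compatible for every $\lambda$.

From now on $X$, $\xi$, $A$, $U$ and $V$ refer to such a rule. Let $\theta_t\geqslant0$ be the smallest priority activated in period $t$. Since $v(0)=0$ and $v\leqslant b$,
\begin{equation}
\label{eq:theta}
v_n(\xi_n(t))\leqslant\theta_t\quad\text{for all }n,t,\qquad M\sum_{t\geqslant0}\beta^t\theta_t\leqslant U .
\end{equation}
The standard exchange argument for greedy algorithms \citep{fisher78} gives a crude bound.

\begin{lemma}
\label{lma:crude}
Every $\lambda$-compatible rule satisfies $U^*\leqslant(1+H)U$.
\end{lemma}

\begin{proof}
Let $\xi^*$ be the post-action belief under any other schedule. Before that schedule first activates the patient, $\xi\leqslant\xi^*$. If its latest activation was at time $s$, then $\xi(t)-\xi^*(t)\leqslant\rho^{t-s}\xi(s)$. Its benefit thus exceeds $U$ by at most the sum of $\beta^sb_n(\xi_n(s))$ over its activations $(n,s)$. Now use $b(x)\leqslant Hrx\leqslant Hv(x)$ and \eqref{eq:theta}.
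\end{proof}

This settles bounded $H$. Until Section~\ref{s:main} we assume $H\geqslant12$ and put $K\triangleq3\lfloor H/12\rfloor$. Then $H/8\leqslant K\leqslant H/4$, and $\beta^t\geqslant1/2$ for $t\leqslant2K$. By \eqref{eq:U} and \eqref{eq:theta},
\begin{equation}
\label{eq:three}
\max\Bigl\{\sum_{t<2K}\sum_nr_n\bigl(P_n(t)-\xi_n(t)\bigr),\ \sum_{t<2K}\sum_nA_n(t)b_n(X_n(t)),\ M\sum_{t<2K}\theta_t\Bigr\}\leqslant2U .
\end{equation}

\begin{proposition}[Comparison with the optimum]
\label{pro:compare}
For every $\lambda$-compatible rule there are sets of patients $O_t$, with $|O_t|\leqslant M(t+1)$, such that
\[
U^*\lesssim U+W,\qquad W\triangleq\sum_{t<K}\sum_{n\in O_t}d_n(\xi_n(t))^+ .
\]
\end{proposition}

The proof is in Appendix~\ref{app:compare}.

\subsection{A counting inequality for congested intervals}

We now consider $\LagF_\kappa$. Its \emph{cutoff} is $c_t\triangleq\theta_t-\lambda$. Every activation in period $t$ has index at least $c_t$, and
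\begin{equation}
\label{eq:cutoff}
d_n(\xi_n(t))\leqslant c_t\quad\text{for all }n,\qquad c_t^+\leqslant\theta_t .
\end{equation}
Let $J$ be the number of patients with $G_n\geqslant1/2$. By Lemma~\ref{lma:budget}(c), only these patients can have a positive index before time $2K$. The next three lemmas assume
\begin{equation}
\label{eq:J}
J\geqslant8(\kappa-1)MH,
\end{equation}
which is automatic when $\kappa\leqslant1$.

\begin{lemma}[Counting inequality]
\label{lma:count}
Assume \eqref{eq:J}. Let $I$ be an interval of $\nu\leqslant H/2$ periods on which $c_t>\delta\geqslant0$, and let $k_n$ be the number of activations of patient $n$ in $I$. Then
\[
\sum_nk_n\min\{T_n(\delta),\nu\}\geqslant\frac{\nu}{16}\Bigl[\eta M\nu+\sum_n\min\Bigl\{1,\frac{\nu G_n}{H}\Bigr\}\Bigr]
\geqslant\frac{\nu^2}{32}\Bigl(\eta M+\frac JH\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a patient and put $g=\nu G/H$ and $T=T(\delta)$. Its activations in $I$ are at least $T$ periods apart, so $k\leqslant1+\nu/T$. Lemma~\ref{lma:budget}(b) gives $\nu/T\leqslant g+1/2$. We claim that
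\begin{equation}
\label{eq:local}
k-g+\tfrac12\min\{1,g\}\leqslant\frac{4k\min\{T,\nu\}}{\nu}.
\end{equation}
This is clear if $k=0$. If $k\min\{T,\nu\}\geqslant\nu/2$, the left side is at most $2$ and the right side is at least $2$. In the remaining case $k\geqslant1$ and $2k<\nu/T\leqslant g+1/2$. Then $k-g<1/2-k\leqslant-1/2$, so the left side is negative.

Sum \eqref{eq:local} over the patients. We have $\sum_nk_n=M\nu$, and $\sum_ng_n\leqslant\kappa M\nu$ by Lemma~\ref{lma:budget}(a). With $\Sigma\triangleq\sum_n\min\{1,g_n\}$, this gives
\[
\sum_nk_n\min\{T_n(\delta),\nu\}\geqslant\frac\nu4\Bigl[(1-\kappa)M\nu+\frac\Sigma2\Bigr].
\]
Finally, $\Sigma\geqslant J\nu/(2H)$, so \eqref{eq:J} implies $(\kappa-1)M\nu\leqslant\Sigma/4$. Both inequalities follow.
\end{proof}

\subsection{Bounds on the waiting loss}

Let $\uc_t\triangleq\min_{s\leqslant t}c_s^+$. This is the index level up to which the system has been congested without a break since time $0$. Define
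\begin{gather*}
W_0\triangleq\sum_{t<K}\sum_nd_n(\xi_n(t))^+,\qquad
W_1\triangleq\sum_{t<K}\uc_t\min\{M(t+1),J\},\\
W_2\triangleq\sum_{t<K}\sum_n\bigl(d_n(\xi_n(t))-\uc_t\bigr)^+ .
\end{gather*}
At most $\min\{M(t+1),J\}$ patients of $O_t$ have a positive index. Therefore
\begin{equation}
\label{eq:split}
W\leqslant W_0,\qquad W\leqslant W_1+W_2 .
\end{equation}
Let $V_n$ be the discounted reward of patient $n$ under the policy. Let $V_{\mathrm{tr}}\leqslant V$ be the sum of $V_n$ over the patients whose initial belief is transient.

\begin{lemma}[Waiting within congested runs]
\label{lma:runs}
Under \eqref{eq:J}, $W_2\lesssim U$ and $W_0\lesssim U+V_{\mathrm{tr}}$.
\end{lemma}

\begin{lemma}[Initial congestion]
\label{lma:initial}
Under \eqref{eq:J}, $(\eta+H^{-1/3})\,W_1\lesssim U$.
\end{lemma}

The proofs are in Appendices~\ref{app:runs} and~\ref{app:initial}. The second one bounds the loss on a time scale $\ell$ in two ways. The counting inequality shows that the policy earns a fraction of order $\eta+\ell/H$ of that loss. Separately, patients whose indices stay high keep producing benefit for order $H$ periods, and this yields a fraction of order $\min\{1,H/\ell^2\}$. For $\eta=0$ the two estimates meet at $\ell=H^{2/3}$, the scale used in Corollary~\ref{cor:upper}.

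\subsection{The cube-root law and constant-factor guarantees}
\label{s:main}

\begin{theorem}[Worst-case intervention benefit]
\label{the:main}
For all $\beta\in(0,1)$ and $\kappa>0$,
\[
\mathcal R(\beta,\kappa)\asymp\psi(H,\kappa).
\]
In particular, at the dual-optimal price, $\mathcal R(\beta,1)\asymp(1-\beta)^{1/3}$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:upper} gives the upper bound. For the lower bound, Lemma~\ref{lma:crude} covers $H<12$, since $\psi\leqslant2$, and it also covers $\kappa\geqslant2$. Let $H\geqslant12$ and $\kappa<2$. If \eqref{eq:J} holds, then Proposition~\ref{pro:compare}, \eqref{eq:split} and Lemmas~\ref{lma:runs}--\ref{lma:initial} give
\[
U\gtrsim(\eta+H^{-1/3})\,U^*\geqslant\psi\,U^* .
\]
If \eqref{eq:J} fails, then $\kappa>1$. By \eqref{eq:cutoff} and \eqref{eq:three}, $W\leqslant J\sum_{t<K}\theta_t\leqslant16(\kappa-1)HU$. Proposition~\ref{pro:compare} again gives $U\gtrsim\psi\,U^*$.
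\end{proof}

\begin{theorem}[Constant-factor guarantees]
\label{the:const}
The following hold for every instance, every $\beta\in(0,1)$ and every tie-breaking rule.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $U^{\Wh}\gtrsim U^*$.
\item If $\kappa\leqslant1$ and every initial belief lies in its invariant core, then $U^{\LagF_\kappa}\gtrsim U^*$.
\item If $\kappa\leqslant1$, then $V^{\LagF_\kappa}\gtrsim V^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:crude}, we may assume $H\geqslant12$. For (a), apply Proposition~\ref{pro:compare} with $\lambda=\max_nb_n(1)$. Then every $d_n$ is nonpositive, so $W=0$. For $\LagF_\kappa$ with $\kappa\leqslant1$, Proposition~\ref{pro:compare}, \eqref{eq:split} and Lemma~\ref{lma:runs} give $U^*\lesssim U+V_{\mathrm{tr}}$. In (b), $V_{\mathrm{tr}}=0$. For (c), write $V^*=V^{\pas}+U^*$ and note that $V^{\pas}$, $U$ and $V_{\mathrm{tr}}$ are each at most $V$.
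\end{proof}

Part~(a) holds for each realization of the initial beliefs. Hence the populations in the second claim of Corollary~\ref{cor:upper} also satisfy $U^{\LagF_1}\lesssim H^{-1/3}U^{\Wh}$. By part~(c), a comparison of total rewards can never reveal this unbounded separation, because total reward includes the adherence that would occur without outreach.

\begin{remark}[Choice of the planning capacity]
Any fixed $\kappa<1$ gives a benefit guarantee independent of $\beta$. The policy still makes $M$ contacts per period, and only one coefficient changes in the bisection of \citet{nmpg26}. Any fixed $\kappa>1$ gives order $1/H$. This is also the worst-case order of the myopic rule $v(x)=rx$, which is the Lagrangian policy at price $0$: Lemma~\ref{lma:crude} gives the guarantee, and the last population in the proof of Corollary~\ref{cor:upper}, with $\kappa=2$, attains it.
\end{remark}

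\section{Conclusions}
\label{s:concl}

The numerical agreement between Whittle's policy and the forced-capacity Lagrangian policy does not extend to the whole adherence model. The first always obtains a constant share of the optimal intervention benefit. The second can be guaranteed a share of order $(1-\beta)^{1/3}$, and no more. The unbounded loss requires transient initial beliefs, and computing the price for a fixed fraction less than the true capacity removes it.

These results identify orders of magnitude. The constants in our guarantees are too weak to certify performance at a discount factor such as $0.99$. The guarantees concern a price computed once from known initial beliefs; for recomputed or population-averaged prices we have proved only the negative results. The cube-root example uses $M\geqslant H^{1/3}$. The worst-case order for fixed $M$ remains open, as does the question whether $1-1/e$ is the best constant in Theorem~\ref{the:const}(c) at $\kappa=1$.

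\appendix

\section{Proofs for Section~\ref{s:single} (Single-patient indices and the dual budget)}
\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lma:d}]
The cost function $C(x)\triangleq rH-L(x;\lambda)$ is the unique bounded solution of
\[
C(x)=\min\{\lambda+\beta C(p),\ rx+\beta C(h(x))\},
\]
and $d(x)$ is the second entry minus the first. We exhibit the solution in each case.

\emph{Recurrent patient.} Put $\phi(x)=r\sum_{j\geqslant0}\beta^j(z-h_j(x))^+$ and try $C=rzH-\phi$. By \eqref{eq:m}, $\lambda=m(z)=\phi(0)=rz+\beta\phi(p)$, so the first entry equals $rzH$. The second equals $rzH+r(x-z)-\beta\phi(h(x))$. For $x\leqslant z$ this is $rzH-\phi(x)$. For $x\geqslant z$, all iterates of $x$ are at least $z$, so $\phi(x)=\phi(h(x))=0$ and the second entry is $rzH+r(x-z)$. In both cases the minimum is $C(x)$, and $d$ is as stated.

\emph{Nonrecurrent patient.} By \eqref{eq:b}, the passive cost is $C_0+b(x)$, where $C_0=r\sum_j\beta^ju_j$. Try $C=C_0+b-S$. Since $S$ vanishes on the core, the two entries are $C_0+\lambda$ and $C_0+b(x)-\beta S(h(x))$. The equation to check becomes
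\[
S(x)=\max\{b(x)-\lambda,\ \beta S(h(x))\}.
\]
It holds because $0\leqslant S(h(x))\leqslant S(x)$: both vanish on the core, and $h(x)<x$ outside it. The difference of the two entries gives $d$. Subtracting $\beta S(h(x))$ from both sides of the last display gives $d^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:ineq}]
(a) The value at $0$ follows from $\phi(0)=\lambda$ or $S(p)=0$. For a recurrent patient, $d(x)=r(x-z)-\beta\phi(h(x))$ with $\phi$ nonincreasing. For a nonrecurrent patient, $d$ is continuous and piecewise affine, with slopes among $r/(1-\beta\rho)$ and $r$.

(b), (c) Part~(a) gives $\lambda+d(x)\geqslant rx$. Consider a recurrent patient, for which (b) is immediate. If $x\geqslant z$, then $\lambda+d(x)=m(z)+r(x-z)$ lies between $\lambda$ and $b(x)$. If $x\leqslant z$, then
\[
\lambda+d(x)=\phi(0)-\phi(x)=r\sum_{j\geqslant0}\beta^j\bigl(\min\{z,h_j(x)\}-u_j\bigr)^+ .
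\]
This lies between $m(x)$ and $b(x)$, because $x\leqslant\min\{z,h_j(x)\}\leqslant h_j(x)$.

Now consider a nonrecurrent patient. If $b(x)\leqslant\lambda$, then $S(h(x))=0$, so $m(x)\leqslant b(x)=\lambda+d(x)\leqslant\lambda$. Otherwise $x>z_\infty$, $m(x)=b(x)>\lambda$, and $0<(1-\beta)S(x)\leqslant d(x)\leqslant b(x)-\lambda$.

(d), (e) For a recurrent patient, both follow from $d(x)^+=r(x-z)^+$. For a nonrecurrent patient, $d^+$ vanishes on the core. Moreover,
\begin{equation}
\label{eq:bdiff}
b(x)-\beta b(h(x))=r(x-z_\infty)+(1-\beta)b(z_\infty),
\end{equation}
so $d(x)\leqslant b(x)-\beta b(h(x))-(1-\beta)\lambda\leqslant r(x-z_\infty)$.
\end{proof}

\section{Proofs for Section~\ref{s:guarantees} (Performance guarantees for arbitrary populations)}

\subsection{Comparison with the optimum}
\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{pro:compare}]
Let $\widehat U$ be the maximum, over feasible schedules, of the undiscounted benefit on $[0,K)$,
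\[
\sum_{t<K}\sum_nr_n\bigl(P_n(t)-\xi_n^*(t)\bigr),
\]
where $\xi^*$ denotes the schedule's post-action beliefs.

\smallskip\noindent
\emph{Step 1: $U^*\lesssim\widehat U$.}
Put $k=K/3$, so that $\beta^k\leqslant e^{-1/24}$. Take any schedule, and let $B_j$ be the undiscounted sum of its gains in the block $[jk,(j+1)k)$. For $j\geqslant1$, form a new schedule that copies this block to $[k,2k)$ and is passive elsewhere.

Only each patient's first activation in the block can change its gain. It moves from a time $t$ to $t'=t-(j-1)k$, where $t'\leqslant t\leqslant jt'$. Its belief was at most $h_t(x^0)$ and is now $h_{t'}(x^0)$. Since $u_t\leqslant ju_{t'}$ and $\rho^t\leqslant\rho^{t'}$, we have $h_t(x^0)\leqslant jh_{t'}(x^0)$. The new gains therefore sum to at least $B_j/j$. For $j=0$, keep the block in place.

An activation at belief $x$ before time $2k$ adds at least $rx\sum_{i<k}\rho^i\geqslant(1-\beta^k)b(x)$ to the undiscounted benefit on $[0,K)$. Hence $B_j\leqslant\max\{j,1\}\widehat U/(1-\beta^k)$. The original schedule has benefit at most $\sum_j\beta^{jk}B_j\lesssim\widehat U$.

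\smallskip\noindent
\emph{Step 2: Splitting the shortfall.}
Fix a schedule that attains $\widehat U$ and is passive from time $K$ on, and call its activations \emph{starred}. Let $O_t$ be the set of patients it activates in $[0,t]$, so that $|O_t|\leqslant M(t+1)$.

For each patient, put $\zeta=z$ if it is recurrent and $\zeta=z_\infty$ otherwise. Let $y(t)=\min\{\xi(t),\zeta\}$. Since $m(\zeta)\leqslant\lambda$, compatibility and \eqref{eq:theta} give
\begin{equation}
\label{eq:my}
m(y(t))\leqslant\min\{m(\xi(t)),\lambda\}\leqslant\theta_t .
\end{equation}
Patients outside $O_t$ have $\xi^*(t)=P(t)\geqslant\xi(t)$. By \eqref{eq:three}, it follows that $\widehat U\leqslant2U+E_1+E_2$, where
\[
E_1=\sum_{t<K}\sum_{n\in O_t}r_n\bigl(y_n(t)-\xi_n^*(t)\bigr)^+,\qquad
E_2=\sum_{t<K}\sum_{n\in O_t}r_n\bigl(\xi_n(t)-\zeta_n\bigr)^+ .
\]

\smallskip\noindent
\emph{Step 3: $E_1\leqslant12U$.}
A term of $E_1$ is positive only if the patient's latest activation by either schedule is starred. For a starred activation at time $s$, let $e$ be the first time in $(s,2K)$ at which either schedule activates that patient, with $e=2K$ if there is none. Call $[s,\min\{e,K\})$ its \emph{stretch}. On the stretch, $\xi^*(t)=u_{t-s}$. If $y(t)\leqslant\bar y\leqslant\zeta$ throughout the stretch, then by \eqref{eq:m} it contributes at most
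\[
r\sum_{j<K}(\bar y-u_j)^+\leqslant2m(\bar y).
\]
Since $\zeta\leqslant z_\infty$, we have $\min\{h(x),\zeta\}\geqslant\min\{x,\zeta\}$ for all $x$. So truncated beliefs do not decrease under passivity. There are three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The priority rule activates the patient at $e<2K$. Take $\bar y=\min\{X(e),\zeta\}$. The contribution is at most $2b(X(e))$.
\item Only the starred schedule activates it at $e<2K$. Take $\bar y=y(e)$. By \eqref{eq:my}, the contribution is at most $2\theta_e$.
\item $e=2K$. Any $\bar y=y(t')$ with $t'\in[K,2K)$ will do. Averaging \eqref{eq:my} over $t'$ bounds the contribution by $(2/K)\sum_{K\leqslant t'<2K}\theta_{t'}$.
\end{itemize}
Each activation closes at most one stretch, and there are at most $MK$ stretches. By \eqref{eq:three}, each case contributes at most $4U$ in total.

\smallskip\noindent
\emph{Step 4: $E_2\leqslant4U+2W$.}
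For a recurrent patient, $r(\xi-\zeta)^+=d(\xi)^+$. For a nonrecurrent patient, the positive terms, if any, form an interval $[s,e)\subseteq[0,K)$. Here $s$ is its first starred activation, and $\xi(t)=P(t)>z_\infty$ on the interval. By \eqref{eq:bdiff} and Lemma~\ref{lma:d},
\[
r(x-z_\infty)\leqslant b(x)-\beta b(h(x))=d(x)^++\min\{b(x),\lambda\}-\beta\min\{b(h(x)),\lambda\}.
\]
Put $x=P(t)$, multiply by $\beta^{t-s}\in[1/2,1]$, and sum over the interval. The minima telescope, and $\min\{b(P(s)),\lambda\}\leqslant\theta_s$ by \eqref{eq:m} and \eqref{eq:my}. The patient thus contributes at most $2\theta_s+2\sum_{s\leqslant t<K}d(\xi(t))^+$. At most $M$ patients share a value of $s$, so \eqref{eq:three} gives the bound.

Altogether $\widehat U\leqslant18U+2W$, and Step~1 completes the proof.
\end{proof}

\subsection{Waiting within congested runs}
\label{app:runs}

\begin{proof}[Proof of Lemma~\ref{lma:runs}]
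Fix a level $\delta>0$. A \emph{run} is a maximal interval of periods $t<2K$ with $c_t>\delta$. A \emph{waiting pair} is a pair $(n,t)$ with $t<K$ and $d_n(\xi_n(t))>\delta$. Its period lies in a run, by \eqref{eq:cutoff}, and its patient is passive in that period, because $d(0)\leqslant0$. The integral over $\delta>0$ of the number of waiting pairs is $W_0$. If we count only pairs whose run does not contain period $0$, the integral is $W_2$.

\smallskip\noindent
\emph{Step 1: Weights.}
Give an activation at belief $x$ before time $2K$ the \emph{weight} $\min\{T(\delta),2K\}$ if $d(x)>\delta$, and weight $0$ otherwise. Note that $\min\{T(\delta),2K\}$ is the number of $j\in[0,2K)$ with $d(u_j)\leqslant\delta$. The integral of the weight over $\delta>0$ is therefore
\[
\sum_{j<2K}\bigl(d(x)^+-d(u_j)^+\bigr)^+ .
\]
If $x$ is in the core, Lemma~\ref{lma:ineq}(e) and \eqref{eq:m} bound this by $2m(x)\leqslant2b(x)$. If $x$ is transient, Lemma~\ref{lma:ineq}(d) then bounds it by
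\[
2b(z_\infty)+2Kr(1-z_\infty)\leqslant2b(x)+V_n .
\]
The last inequality holds because the patient earns at least $r(1-z_\infty)$ in every period from this activation on, so $V_n\geqslant Hr(1-z_\infty)/2$. Each patient has at most one activation at a transient belief. By \eqref{eq:three}, the integrated weights sum to at most $4U$ over activations in the core, and to at most $4U+V_{\mathrm{tr}}$ over all activations.

\smallskip\noindent
\emph{Step 2: One run.}
Let $I$ be a run that meets $[0,K)$, and let $\nu\leqslant2K\leqslant H/2$ be its length. A patient who waits in $I$ has at most $\nu$ waiting pairs there, and has $G_n\geqslant1/2$.

The patients with $\nu G_n/H\geqslant1/16$ have at most $16\nu\sum_n\min\{1,\nu G_n/H\}$ waiting pairs in $I$. By Lemma~\ref{lma:count}, this is at most $256$ times the total weight of the activations in $I$.

Consider instead a patient who waits at $t\in I$ and has $\nu G_n/H<1/16$. Then $\nu<H/8\leqslant K$, and Lemma~\ref{lma:budget}(b) gives $T_n(\delta)\geqslant H/(3G_n)>\nu$. The period $w$ that follows $I$ satisfies $w<2K$, so $c_w\leqslant\delta$. By \eqref{eq:cutoff}, there is a first $t'\in(t,w]$ with $d(\xi(t'))\leqslant\delta$. The patient is passive on $[t,t')$, and one of the following holds.
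\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $d(X(t'))>\delta$. Then the patient is activated at $t'$ with weight at least $\nu$, which covers its waiting pairs in $I$.
\item $d(X(t'))\leqslant\delta$. Then its belief has fallen under passivity, so $X(t)$ is transient and $X=P$ up to time $t'$. Hence $d(P(2K))\leqslant\delta<d(x^0)$.
\end{enumerate}
Apart from case~(ii), the number of waiting pairs in $I$ is thus at most $257$ times the total weight in $I$ and the period following it. These extended runs are disjoint.

\smallskip\noindent
\emph{Step 3: The bound on $W_2$.}
If $0\notin I$, the period $s$ preceding $I$ has $c_s\leqslant\delta$. Any transient belief at a time $t>s$ then satisfies $d(X(t))\leqslant d(\xi(s))\leqslant\delta$. So case~(ii) does not occur, and only activations in the core have positive weight after time $s$. Summing over these runs and integrating over $\delta$ gives $W_2\leqslant257\cdot4U$.

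\smallskip\noindent
\emph{Step 4: The bound on $W_0$.}
Case~(ii) occurs only in the run containing $0$, where each such patient has at most $K$ waiting pairs. Hence
\[
W_0\leqslant257\,(4U+V_{\mathrm{tr}})+K\sum_n\Delta_n,\qquad\Delta\triangleq d(x^0)^+-d(P(2K))^+,
\]
where the sum is over patients with a transient initial belief. We claim that
\begin{equation}
\label{eq:Delta}
\Delta\leqslant r\bigl(x^0-P(2K)\bigr)+\beta\bigl[b(x^0)-b(h(x^0))\bigr].
\end{equation}
For a recurrent patient this follows from Lemma~\ref{lma:ineq}(e). For a nonrecurrent patient, write $d(x)^+=(1-\beta)S(x)+\beta[S(x)-S(h(x))]$. The first term is $r$-Lipschitz, and for $x\geqslant z_\infty$ the bracket lies between $0$ and $b(x)-b(h(x))$. This gives \eqref{eq:Delta}.

Finally, $V_n\geqslant r\sum_t\beta^t(x^0-P(t))$. The right side equals $H\beta[b(x^0)-b(h(x^0))]$. It is also at least $\frac12Hr(x^0-P(2K))$, by keeping only the terms with $t\geqslant2K$. So $\Delta_n\leqslant3V_n/H$ and $K\sum_n\Delta_n\leqslant V_{\mathrm{tr}}$.
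\end{proof}

\subsection{Initial congestion}
\label{app:initial}

\begin{proof}[Proof of Lemma~\ref{lma:initial}]
Let $\ell$ range over the powers of two in $[1,K]$, and put
\[
\delta_\ell\triangleq\uc_{\ell-1},\qquad\Lambda_\ell\triangleq\delta_\ell\,\ell\min\{M\ell,J\}.
\]
Grouping the periods with $\ell\leqslant t+1<2\ell$ gives $W_1\leqslant2\sum_\ell\Lambda_\ell$.

\smallskip\noindent
\emph{Step 1: Reduction to steady scales.}
Call $\ell\geqslant4$ \emph{steady} if $\delta_\ell>0$ and $\delta_{\ell/4}\leqslant32\delta_\ell$. Every other $\ell\geqslant4$ has $\Lambda_\ell\leqslant\Lambda_{\ell/4}/2$. Also $\Lambda_1+\Lambda_2\leqslant5M\theta_0\leqslant5U$. Therefore
\begin{equation}
\label{eq:steady}
\sum_\ell\Lambda_\ell\leqslant10U+2\sum_{\ell\text{ steady}}\Lambda_\ell .
\end{equation}
For a steady $\ell$, let $U_\ell$ be the undiscounted sum of the gains collected in $I_\ell\triangleq[\ell/2,\ell)$. These intervals are disjoint, so $\sum U_\ell\leqslant2U$. In Steps~2--4 we fix a steady $\ell$ and write $\delta=\delta_\ell$. Note that $c_t\geqslant\delta$ on $I_\ell$.

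\smallskip\noindent
\emph{Step 2: The gain of one activation.}
Call a patient \emph{lasting} if $d(z_\infty)\geqslant3\delta/4$, and \emph{fading} otherwise. Consider an activation at a time $t\in I_\ell$ and belief $x$, so that $d(x)\geqslant\delta$.

A lasting patient is recurrent. Each $h_j(x)$ lies between $x$ and $z_\infty$, so
\begin{equation}
\label{eq:lasting}
d(h_j(x))\geqslant3\delta/4\qquad(j\geqslant0).
\end{equation}
For $j<T(\delta/2)$ we have $d(u_j)\leqslant\delta/2$, and Lemma~\ref{lma:ineq}(e) gives $r(h_j(x)-u_j)\geqslant\delta/4$. By \eqref{eq:b},
\begin{equation}
\label{eq:gainlasting}
b(x)\geqslant\frac\delta8\min\{T(\delta/2),\ell\}.
\end{equation}

For a fading patient, $d(x)>d(z_\infty)$, so $x$ is transient and $x=P(t)$. Lemma~\ref{lma:ineq}(d) gives $r(x-z_\infty)\geqslant\delta/4$. Since $\ell$ is steady, some $s<\ell/4$ has $c_s\leqslant32\delta$. The patient was passive at time $s$, so $d(P(s))\leqslant32\delta$. By Lemma~\ref{lma:ineq}(a),
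\[
32\delta\geqslant d(P(s))-d(x)\geqslant r(P(s)-x)=r(x-z_\infty)\bigl(\rho^{-(t-s)}-1\bigr)\geqslant\frac\delta4\cdot\frac\ell4\,(1-\rho).
\]
Thus $1-\beta\rho\leqslant1/H+512/\ell\leqslant513/\ell$, and
\begin{equation}
\label{eq:gainfading}
b(x)\geqslant\frac{r(x-z_\infty)}{1-\beta\rho}\geqslant\frac{\delta\ell}{2052}.
\end{equation}

\smallskip\noindent
\emph{Step 3: First estimate.}
By \eqref{eq:gainlasting} and \eqref{eq:gainfading}, every activation of patient $n$ in $I_\ell$ gains at least a constant times $\delta\min\{T_n(\delta/2),\ell/2\}$. Lemma~\ref{lma:count}, at level $\delta/2$ and with $\nu=\ell/2$, gives
\begin{equation}
\label{eq:first}
U_\ell\gtrsim\delta\ell^2\Bigl(\eta M+\frac JH\Bigr)\geqslant\Bigl(\eta+\frac\ell H\Bigr)\Lambda_\ell .
\end{equation}

\smallskip\noindent
\emph{Step 4: Second estimate.}
We show that
\begin{equation}
\label{eq:second}
\Lambda_\ell\leqslant M\delta\ell^2\lesssim U_\ell+\frac{\ell^2}{H}\,U .
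\end{equation}
If at least $M/2$ fading patients are activated in every period of $I_\ell$, then \eqref{eq:gainfading} gives $U_\ell\gtrsim M\delta\ell^2$.

Otherwise, more than $M/2$ lasting patients are activated in some period $t\in I_\ell$. Since $P(t')\geqslant h_{t'-t}(X(t))$, inequality \eqref{eq:lasting} shows that each of them has $d(P(t'))\geqslant3\delta/4$ for all $t'\in[K,2K)$. Fix such a $t'$. If $c_{t'}>\delta/2$, then $M\theta_{t'}\geqslant M\delta/2$. If $c_{t'}\leqslant\delta/2$, each of these patients has $d(\xi(t'))\leqslant\delta/2$, and hence $r(P(t')-\xi(t'))\geqslant\delta/4$ by Lemma~\ref{lma:ineq}(e). In either case,
\[
M\theta_{t'}+\sum_nr_n\bigl(P_n(t')-\xi_n(t')\bigr)\geqslant\frac{M\delta}{8}.
\]
Summing over $t'$ and using \eqref{eq:three} gives $KM\delta\leqslant32U$. Since $K\geqslant H/8$, this proves \eqref{eq:second}.

\smallskip\noindent
\emph{Step 5: Summing over scales.}
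Use \eqref{eq:second} for the steady scales $\ell\leqslant H^{2/3}$, whose squares sum to at most $\frac43H^{4/3}$. Use \eqref{eq:first} for the larger steady scales, where $\ell/H>H^{-1/3}$. Since $\sum U_\ell\leqslant2U$, we obtain
\[
\sum_{\ell\text{ steady}}\Lambda_\ell\lesssim H^{1/3}U .
\]
Summing \eqref{eq:first} over all steady scales also gives $\eta\sum_{\ell\text{ steady}}\Lambda_\ell\lesssim U$. Together with \eqref{eq:steady} and $\eta+H^{-1/3}\leqslant2$, these two bounds prove the lemma.
\end{proof}

\end{document}
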